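# Cluster Without Hallucinating: A Short Proof for Node-Capacitated Network Design and Energy Efficient Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In node-capacitated network design, the vertices of an undirected graph have nonnegative costs and one common capacity, and we seek a cheap set of vertices that can carry given demands simultaneously. Krishnaswamy, Nagarajan, Pruhs and Stein gave an $O(\log^5 n)$-approximation with $O(\log^{12} n)$ congestion. We give a short proof of a stronger theorem: on every feasible instance, a deterministic polynomial-time algorithm achieves an $O(\log^2 n)$-approximation with $O(\log^3 n)$ congestion. It follows that minimum-energy circuit routing in undirected networks has an $O(\log^{3\alpha+2} n)$-approximation, when every router with load $f>0$ uses power $\sigma+f^\alpha$ for a fixed $\alpha>1$. The only result used without proof is the logarithmic approximation for node-weighted prize-collecting Steiner forest, a problem with no capacities.

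## 1 Introduction

A router can save energy by slowing down when its traffic is light and by switching off when it has none. The first saving favors spreading traffic over the network, and the second favors concentrating it. The **Energy Efficient Vertex Routing Problem** (EEVRP) asks for the best compromise. We are given an undirected graph on $n$ vertices and $k$ unit requests $(s_i,t_i)$, and must choose an $s_i$–$t_i$ path for each request. A vertex that lies on $f>0$ paths uses power $\sigma+f^\alpha$, where $\sigma\ge0$ and $\alpha>1$ is a constant. An unused vertex uses no power. The goal is to minimize total power. In the multicast version MEEVRP, all requests have the same sink.

Poly-logarithmic approximations were first found for the model in which edges consume the power [2,3,6]. The vertex model was then handled by Krishnaswamy, Nagarajan, Pruhs and Stein [14], who obtained ratios $O(\log^{4\alpha+3}n)$ for MEEVRP and $O(\log^{12\alpha+5}n)$ for EEVRP. We give a simpler proof of the four theorems of [14], with smaller exponents. Our theorems are numbered to match theirs, and all our algorithms are deterministic and run in polynomial time.

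**Theorem 1** *MEEVRP has an $O(\log^{3\alpha+2}n)$-approximation algorithm.*

**Theorem 2** *More generally, EEVRP has an $O(\log^{3\alpha+2}n)$-approximation algorithm.*

As in [2,14], these results are derived from a capacitated problem (see Appendix A). An instance of the **Multicommodity Node-Capacitated Network Design Problem** (MCNC) has an undirected graph $G=(V,E)$ on $n$ vertices, costs $c_v\ge0$, a capacity $q$, and requests $(s_i,t_i)$ with demands $0<d_i\le q$. The *load* of a vertex is the total flow on paths containing it. A set $S\subseteq V$ is *feasible* if all demands can be sent simultaneously in $G[S]$, possibly split over several paths, with every load at most $q$. We always assume that a feasible set exists.

An algorithm is *$\rho$-approximate with congestion $\beta$* if it finds a single path for each request such that the vertices used cost at most $\rho$ times the cheapest feasible set, and every load is at most $\beta q$. In the single-sink version SSNC, all requests end at one vertex, which has zero cost and unlimited capacity.

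**Theorem 3** *SSNC has an algorithm that is $O(\log^2 n)$-approximate with congestion $O(\log^3 n)$.*

**Theorem 4** *MCNC has an algorithm that is $O(\log^2 n)$-approximate with congestion $O(\log^3 n)$.*

The corresponding (cost, congestion) bounds in [14] are $(O(\log^3 n),O(\log^4 n))$ for SSNC and $(O(\log^5 n),O(\log^{12}n))$ for MCNC with unit demands. The journal version [15] uses confluent flows to improve them to $(O(\log^2 n),O(\log^3 n))$ and $(O(\log^4 n),O(\log^{10}n))$, and still relies on low-load set cover, sampling and cut sparsification. (This description of [15] is from memory. None of our proofs depends on it.)

The obstacle created by node capacities is explained in [14]. With edge capacities, one can cut a Steiner forest into edge-disjoint clusters holding about $q$ demand each. These clusters may all share a vertex, as happens when the forest is a star. We show that cutting a Steiner forest still works, provided the forest avoids vertices that are currently expensive and we buy one cluster at a time.

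### 1.1 Additional Related Results

Klein and Ravi [13] gave a logarithmic approximation for node-weighted Steiner forest. We use its extension to the prize-collecting problem, in the form proved by Bateni, Hajiaghayi and Liaghat [7]; see also [8]. Power functions that vary from resource to resource are studied in [10,17,18]. The guarantees in that more general setting grow linearly with $\sigma^{1/\alpha}$, so they do not imply Theorem 2.

Several of our ingredients come from earlier work.

- The plan of forming clusters and then connecting them comes from [2,3,14]. From [14] we also take the distinction between large clusters and trees that serve their requests internally, and the goal of routing a constant fraction of the demand per round.
- Connecting clusters through high-capacity paths bought for a few of the requests is the "hallucination" idea of [3], where those requests are chosen at random.
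- Exponential prices are a standard way to control congestion [4]. They replace the low-load set cover algorithm [5] used in [14].
- Cutting a tree into parts of bounded demand is standard (see, e.g., [12]). Our treatment of the shared vertices is in the spirit of the trimming arguments in [7,11].
- Our rule for connecting clusters is the greedy spanner [1], with congested edges retired as in Kyng, Meierhans and Zöcklein [16], who build on [9]. We add a degree bound and a cheapest-first order.

### 1.2 Overview of Technical Results

The proof in [14] first solves SSNC, using unsplittable flow rounding, low-load set cover and partial Steiner trees. It builds multicommodity clusters by repeatedly solving two families of SSNC instances. It then connects the clusters by sampling and LP rounding, and analyzes this step with a minimum-cut decomposition, cut sparsification and the flow-cut gap. We replace these steps with three observations.

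First, we give the vertices prices, updated after each purchase, under which the optimal solution always has price at most 1. The total price we pay then bounds both our cost and the overlap of what we buy.

Second, the optimal solution has few expensive vertices, and each carries at most $q$ flow. So most of the demand can be connected without any expensive vertex, and a prize-collecting Steiner forest algorithm finds such a forest. Each cut of this forest duplicates one cheap vertex, so one of the resulting trees is cheap relative to the demand it holds.

Third, the clusters can be connected greedily. We buy a path for a request only if its two clusters are not already joined by a short route with spare capacity. A girth bound shows that few paths are bought, and averaging shows that each is cheap.

## 2 Single-Sink Node-Capacitated Network Design

Our multicommodity algorithm needs no single-sink subroutine, so we obtain Theorem 3 from Theorem 4.

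**Proof of Theorem 3:** Discard requests whose source is the sink $t$, and merge requests with a common source. The merged demands are at most $q$ by feasibility, and now $k<n$. Replace $t$ by $k$ copies of cost zero and capacity $q$, each adjacent to the neighbors of $t$, and let request $i$ end at the $i$th copy. This is an MCNC instance on fewer than $2n$ vertices whose optimal cost is no larger. Apply Theorem 4 and identify the copies again. □

## 3 Multicommodity Node-Capacitated Network Design

Fix a cheapest feasible set $V^*$ and a flow on simple paths that shows it is feasible. We call this the *optimal flow*. We first normalize the instance.

1. Merge requests with the same endpoints. The merged demands are at most $q$ by feasibility, and now $k\le n^2$.
2. Add $q/k$ to each demand and scale up its optimal flow accordingly. Each load grows by at most $q$, so $V^*$ stays feasible once we double $q$.
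3. Move each of the $2k$ endpoints to its own new leaf of cost zero, and add these leaves to $V^*$.

These changes preserve $c(V^*)$, lose a factor 2 in congestion, and increase $n$ polynomially. So we may assume that $q/(2k)\le d_i\le q$, and that the $s_i$ and $t_i$ are $2k$ distinct leaves, each adjacent to a vertex that is not one of them.

We call these leaves *terminals*, and call $s_i$ and $t_i$ *mates*. Both have *weight* $d_i$. For a set $A$ of terminals, $d(A)$ denotes its total weight.

### 3.1 Roadmap

The algorithm buys a sequence of trees in $G$, called *pieces*. To route a request, it names some pieces whose union is connected and contains both terminals, and takes any path between the terminals in that union. We say that these pieces *carry* the request.

Assume for now that we know a number $B>0$ with $c(V^*)\le B\le 2c(V^*)$. Let $m_v$ be the number of pieces bought so far that contain $v$. The current *price* of $v$ is

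$$w_v=\frac{c_v}{2B}+\frac{2^{m_v}}{2\Phi},\qquad\text{where }\Phi=\sum_{u\in V}2^{m_u}.$$

For a vertex set or subgraph $T$, let $w(T)$ be the sum of the prices of its vertices. At all times,

$$w(V^*)\le1.\tag{1}$$

When we buy a piece we pay its current price, and then the prices are updated.

**Lemma 5** *If the total price paid is $P$, then the union of the pieces costs at most $2BP$, and $m_v\le\log_2n+3P$ for every vertex $v$.*

**Proof:** A piece $T$ costs at most $2B\,w(T)$. Buying it multiplies $\Phi$ by
$$1+\sum_{v\in T}2^{m_v}/\Phi\ \le\ 1+2w(T)\ \le\ e^{2w(T)}.$$
Initially $\Phi=n$, so at the end $2^{m_v}\le\Phi\le ne^{2P}$. □

The algorithm works in rounds, each of which achieves the following.

**Lemma 6** *Suppose the unrouted requests have total demand $D>0$. In polynomial time we can buy new pieces for a total price of $O(\log n)$ and use them to route requests of total demand at least $D/4$, with each new piece carrying $O(q\log n)$ demand.*

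A round has a clustering phase (Section 3.2) and a linking phase (Section 3.3). Section 3.4 derives Theorem 4.

### 3.2 Clustering

Here is the one external result that we use.

**Theorem 7 ([7, Theorem 2])** *Consider an undirected graph $H$ with nonnegative vertex weights $w$, and $k$ vertex pairs with nonnegative penalties. Define the value of a vertex set $X$ as $w(X)$ plus the penalties of the pairs not connected in $H[X]$. A deterministic polynomial-time algorithm finds a set whose value is at most $\gamma$ times the minimum, where $\gamma=2\sum_{j=1}^{2k}1/j$.*

Since $2k\le n$, we have $\gamma=O(\log n)$.

**Lemma 8** *Given a nonempty set $U$ of terminals, we can find in polynomial time a tree $T$ and a nonempty set $A\subseteq U$ of terminals in $T$ such that*
$$w(T)\le12\gamma\,\frac{d(A)}{d(U)}$$
*and one of the following holds:*

*(i) $d(A)\le q$, and $T$ contains the mate of every terminal in $A$;*

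*(ii) $q<d(A)\le3q$.*

**Proof:** Let $\pi=6\gamma/d(U)$. Call a vertex $v$ *expensive* if $w_v>\pi q$, and obtain $H$ from $G$ by deleting all edges incident to expensive vertices. Apply Theorem 7 to $H$ with the current prices as vertex weights, giving request $i$ the penalty $\pi\, d(U\cap\{s_i,t_i\})$.

*Finding a cheap forest.* By (1), $V^*$ has at most $1/(\pi q)$ expensive vertices. Their loads in the optimal flow therefore sum to at most $1/\pi$. If a request is not connected in $H[V^*]$, all of its optimal flow passes through these vertices. Such requests thus have total demand at most $1/\pi$ and total penalty at most 2. So $V^*$ has value at most 3.

Let $X$ be the set returned, and let $U'$ consist of the terminals of $U$ that are connected to their mates in $H[X]$. Then
$$w(X)+\pi\,d(U\setminus U')\ \le\ 3\gamma\ =\ \pi\,d(U)/2.$$
Hence $d(U')\ge d(U)/2$ and $w(X)\le\pi\,d(U')$.

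Take a spanning tree of each component of $H[X]$ that meets $U'$, and root it at a non-terminal. These trees contain no expensive vertex, because expensive vertices are isolated in $H$.

*Cutting the forest.* Define the *size* of a tree as the total weight of the terminals of $U'$ in it. While some tree has size more than $3q$, take a deepest vertex $v$ in it whose subtree has size more than $q$. A terminal has no children and has weight at most $q$, so $v$ is not a terminal. Each child subtree of $v$ has size at most $q$, so some collection of them has total size in $(q,2q]$. Split this collection off, together with a copy of $v$, as a new tree. The remaining tree keeps $v$ and has size more than $q$.

At the end, each terminal of $U'$ lies in exactly one tree, and all sizes lie in $(0,3q]$. A tree of size at most $q$ took part in no cut. It therefore spans a component of $H[X]$ and contains the mates of its terminals from $U'$. So every tree $T$, with $A=U'\cap V(T)$, satisfies (i) or (ii).

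There are at most $d(U')/q$ cuts, and each duplicates one vertex of price at most $\pi q$. The trees thus have total price at most $w(X)+\pi\,d(U')\le2\pi\,d(U')$, while their sizes sum to $d(U')$. One of them has $w(T)\le2\pi\,d(A)$, as required. □

> **Clustering Phase.** Let $U$ be the set of terminals of unrouted requests, so that $d(U)=2D$. While $d(U)>D/2$:
>
> 1. Obtain $(T,A)$ from Lemma 8, buy $T$, and remove $A$ from $U$.
> 2. In case (i), route within $T$ every unrouted request that has a terminal in $A$.
> 3. In case (ii), call $T$ a *cluster* and *assign* the terminals of $A$ to it.

**Claim 9** *The clustering phase pays at most $48\gamma$ and creates $N\le2D/q$ clusters. At its end, apart from requests of total demand at most $D/2$, every request is routed or has both terminals assigned.*

**Proof:** The sets $A$ are disjoint and have total weight at most $2D$. Each purchase has price at most $24\gamma\,d(A)/D$, and each cluster has $d(A)>q$. This gives the first two bounds. A request with no terminal left in $U$ is routed or has both terminals assigned. The other requests have total demand at most $d(U)\le D/2$. □

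### 3.3 Linking the Clusters

Next we build a multigraph whose vertices are the clusters of the current round. Its edges are called *links*. A link is a piece consisting of an $s_i$–$t_i$ path in $G$, and it joins the clusters to which $s_i$ and $t_i$ are assigned.

Let $L=2\lceil\log_2n\rceil$. A link is *open* if it carries less than $Lq$ demand. A request is *eligible* if it is unrouted and each of its terminals is assigned to a cluster that has fewer than 240 incident links, open or not.

> **Linking Phase.** While less than $D/4$ demand has been routed in this round:
>
> 1. Among all eligible requests $i$ and all $s_i$–$t_i$ paths $Q$ in $G$, choose a pair $(i,Q)$ minimizing $w(Q)$.
> 2. If the clusters of $s_i$ and $t_i$ are not joined by a path of at most $L$ open links, buy $Q$ as a new link. (A cluster is joined to itself by the empty path.)
> 3. Route request $i$ along a path of at most $L$ open links. It is carried by the links and clusters on that path.

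**Claim 10** *At all times there are at most $5D/q$ links.*

**Proof:** Each request is carried by at most $L$ links, so at most $LD/(Lq)=D/q$ links are not open.

The open links contain no cycle of length at most $L$. Otherwise, consider the link of that cycle that was bought last. The other links of the cycle were open at that moment, so step 2 would not have bought it.

The usual girth argument now shows that there are at most $2N\le4D/q$ open links. If there were more, repeatedly deleting clusters with at most two open links would leave a nonempty subgraph of minimum degree at least 3. From any of its vertices there would be at least $3\cdot2^{L/2-1}>n\ge N$ non-backtracking walks of length $L/2$. Two of them would end at the same cluster, and their union would contain a cycle of length at most $L$. □

**Claim 11** *Whenever step 1 is executed, an eligible request exists and $w(Q)\le8q/D$.*

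**Proof:** By Claim 10, at most $2(5D/q)/240=D/(24q)$ clusters have 240 links. The terminals assigned to them have total weight at most $3q\cdot D/(24q)=D/8$. Less than $D/4$ demand has been routed, and Claim 9 excludes at most $D/2$ more. So the eligible requests have total demand at least $D/8$.

Their optimal flow uses only paths of price at least $w(Q)$. It stays inside $V^*$ and puts load at most $q$ on each vertex. Summing flow times price over these paths and using (1), we get
$$\frac D8\,w(Q)\ \le\ q\,w(V^*)\ \le\ q.\qquad\square$$

**Proof of Lemma 6:** Each clustering step removes a terminal from $U$, and each linking step routes a request. So the round ends in polynomial time, with at least $D/4$ demand routed. By Claims 9–11, the total price is at most
$$48\gamma+\frac{5D}{q}\cdot\frac{8q}{D}=48\gamma+40=O(\log n).$$

It remains to bound the demand carried by each piece.

- A tree from case (i) of Lemma 8 carries at most $q$.
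- A link receives requests only while it is open, so it carries at most $(L+1)q$.
- A request carried by a cluster either has its terminals assigned to that cluster or is carried by one of its at most 240 links. So a cluster carries at most $3q+240(L+1)q$. □

### 3.4 Assembling the Pieces: Proof of Theorem 4

Apply Lemma 6 until all requests are routed, keeping the counters $m_v$ from one round to the next. The unrouted demand starts at no more than $kq$, and each round multiplies it by at most $3/4$. Every demand is at least $q/(2k)$, so there are $O(\log n)$ rounds. The total price paid is therefore $P=O(\log^2n)$.

By Lemma 5, the vertices used cost $O(\log^2n)\cdot c(V^*)$, and each vertex lies in $O(\log^2n)$ pieces. A piece is used only in the round that bought it, and carries $O(q\log n)$ demand. Hence every load is $O(q\log^3n)$.

Finally, we remove the assumption that $B$ is known. Run the algorithm with $B=2^jc_v$ for every vertex $v$ of positive cost and every integer $0\le j\le\lceil\log_2n\rceil$. If $c(V^*)>0$, one of these values lies in $[c(V^*),2c(V^*)]$, as we see by taking $v$ to be the costliest vertex of $V^*$. To cover the case $c(V^*)=0$, make one more run with $B=1$ on the subgraph of zero-cost vertices.

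Abandon a run if a step cannot be carried out or if the total price exceeds the bound proved above. The run with the right guess is completed, and every completed run satisfies the load bound. Return the cheapest solution found. □

## A From Energy Routing to Capacitated Network Design

We prove Theorem 2, of which Theorem 1 is a special case. The construction is that of [2,14], adjusted so that the ratio depends only on $n$, however large $k$ is. Let $\mathcal E^*$ be the optimal energy, and let $f^*_v$ be the loads in an optimal routing.

**The MCNC instance.** Let $q=\lceil\max\{\sigma^{1/\alpha},\,k/n^2\}\rceil$. Replace each vertex by $n^2$ copies, where the $j$th copy costs $j^\alpha-(j-1)^\alpha$. Join two copies whenever their originals are adjacent. The costs increase with $j$ and are at least 1, so rounding them to integers, if needed, loses only a constant factor.

Group the requests that have the same endpoints into bundles of size $q$, with at most one smaller bundle for each pair of endpoints. There are at most $n^2+k/q\le2n^2$ bundles. Each bundle becomes one request whose demand is the size of the bundle. Its terminals are two new zero-cost vertices, adjacent respectively to all copies of its source and all copies of its sink. The new graph has $O(n^3)$ vertices, each of capacity $q$.

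**A cheap feasible set.** Take all the new terminals, together with the first $x_v=\lceil f_v^*/q\rceil\le n^2$ copies of each vertex $v$. Spreading each optimal path evenly over these copies shows that this set is feasible. Its cost is $\sum_vx_v^\alpha$.

If $f_v^*=0$ then $x_v=0$. Otherwise
$$qx_v\ \le\ f_v^*+q-1\ \le\ 2\max\{f_v^*,\ \sigma^{1/\alpha},\ k/n^2\}.$$
Some vertex is the source of at least $k/n$ requests, so $\mathcal E^*\ge(k/n)^\alpha\ge n(k/n^2)^\alpha$. Therefore
$$q^\alpha\sum_vx_v^\alpha\ \le\ 2^\alpha\left(\mathcal E^*+n(k/n^2)^\alpha\right)\ \le\ 2^{\alpha+1}\mathcal E^*.$$

**Recovering a routing.** Take a solution that is $\rho$-approximate with congestion $\beta\ge1$. Project the path of each bundle to a walk in the original graph, shorten the walk to a path, and route all requests of the bundle along it.

Suppose the solution uses $y_v$ copies of $v$. These cost at least $y_v^\alpha$, so $\sum_vy_v^\alpha\le\rho\sum_vx_v^\alpha$. The load of $v$ is at most $\beta qy_v$, and $\sigma\le q^\alpha$, so $v$ uses power at most $2(\beta qy_v)^\alpha$. The total energy is thus at most
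$$2\rho\beta^\alpha q^\alpha\sum_vx_v^\alpha\ \le\ 2^{\alpha+2}\rho\beta^\alpha\,\mathcal E^*.$$
By Theorem 4 we can take $\rho=O(\log^2n)$ and $\beta=O(\log^3n)$, which gives the ratio $O(\log^{3\alpha+2}n)$. □
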